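\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{claim}{Claim}
\newenvironment{cproof}{\par\noindent\emph{Proof.} }{\hfill$\triangle$\par\medskip}
\newcommand{\MINSUM}{\textsc{CG Min-Sum Dissatisfaction}}
\newcommand{\pred}{\operatorname{pred}}
\newcommand{\suc}{\operatorname{succ}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\N}{\mathbb{N}_0}

\title{Minimizing Total Dissatisfaction on Preference Graphs of Bounded Treewidth or Bounded Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of $n$ indivisible items is to be shared among $k$ agents whose common preferences are given by a directed acyclic graph. An agent is dissatisfied with every item that cannot be reached from its own items, and the total dissatisfaction is to be minimized. For an arbitrary number of agents, Chiarelli et al.\ solved this problem on polytrees, on two classes of graphs of treewidth two, and on graphs of width two. They left the cases of bounded treewidth and bounded width open.

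We settle both cases. If the underlying undirected graph has treewidth $t$, an optimal allocation can be found in time $(2^tk)^{O(3^t)}n$. Under the Exponential Time Hypothesis (ETH) the order of the exponent is optimal: no algorithm runs in time $f(t)\,n^{o(3^t)}$, even if $t$ is the pathwidth. If the largest antichain has size $w$, an optimal allocation can be found in time $2^{2^{O(w)}}n^{O(1)}$, and under ETH this cannot be improved to $2^{2^{o(w)}}n^{O(1)}$.
\end{abstract}

\section{Introduction}

When indivisible items are handed out to a group of agents, the agents may agree on how some pairs of items compare while being unable to compare others. Their opinion is then a partial order, which can be written down as a directed acyclic \emph{preference graph}. Chiarelli, Dallard, Darmann, Lendl, Milani\v{c}, Mur\v{s}i\v{c} and Pferschy~\cite{source} studied efficient allocations in this setting. An item \emph{dominates} itself and all items reachable from it, and the \emph{dissatisfaction} of an agent counts the items dominated by nothing that the agent receives. The problem \MINSUM{} asks to minimize the sum of these counts.

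The problem is \textsf{NP}-hard for three agents. The main theorem of~\cite{source} states that, for any number of agents, it can be solved in linear time on \emph{polytrees}, the orientations of trees. The same paper gives polynomial-time algorithms for $s,t$-series-parallel graphs and for out-cacti. All three proofs construct a \emph{good} allocation, in which every item is dominated by as many agents as the number of items dominating it permits. A single undirected cycle is enough to put this approach out of reach.

\begin{example}
Take five agents and three arcs $(a_i,b_i)$, $i=1,2,3$. For all $i<j$ add an item $c_{ij}$ with arcs from $b_i$ and $b_j$. The underlying graph is a $6$-cycle with three pendant vertices. Each $c_{ij}$ is dominated by exactly five items, so a good allocation would give these to five different agents. The six items $a_i,b_i$ would then need six different owners. Hence no good allocation exists.
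\end{example}

The conclusions of~\cite{source} ask for the complexity of the problem, with an arbitrary number of agents, on graphs of bounded treewidth and on graphs of bounded width. We answer both questions.

\subsection{Contribution of the paper}

Our main result extends the polynomial-time solvability of polytrees to every acyclic orientation of every graph of bounded treewidth. For $n$ items, $k$ agents and treewidth $t\ge1$, the running time is $(2^tk)^{O(3^t)}n$ (Theorem~\ref{thm:tw}). For polytrees themselves, the linear-time algorithm of~\cite{source} remains faster.

The fast growth of the exponent is inherent. The problem is \textsf{W}[1]-hard with respect to pathwidth, and under the Exponential Time Hypothesis (ETH) it cannot be solved in time $f(t)\,n^{o(3^t)}$ on graphs of pathwidth $t$ (Theorem~\ref{thm:twlower}). Under ETH, the optimal exponent of $n$ is therefore $\Theta(3^t)$, both for treewidth and for pathwidth.

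The width $w$, that is, the size of a largest antichain, behaves differently. Polynomial solvability was known for $w\le2$~\cite{source}. We give an algorithm with running time $2^{2^{O(w)}}n^{O(1)}$, so the problem is fixed-parameter tractable in $w$ (Theorem~\ref{thm:width}). It is \textsf{NP}-complete on graphs of width $O(\log n)$, and under ETH the doubly exponential dependence on $w$ cannot be avoided (Theorem~\ref{thm:widthlower}).

\subsection{Related work}

The dissatisfaction measure was introduced in~\cite{general}, where every agent has its own preference graph. That paper shows fixed-parameter tractability with respect to $k+t$, which gives polynomial time on bounded treewidth when $k$ is constant. The minimization of the maximum dissatisfaction under a common graph is treated in~\cite{minmax}.

Several of our tools have known origins. Counting interchangeable colors according to their behavior on a bag is an established technique for graphs of bounded treewidth; the closest use is the multicoloring algorithm of Ito, Nishizeki and Zhou~\cite{ito}. Our three vertex states resemble those of the textbook algorithm for dominating sets~\cite{cygan}. Lemma~\ref{lem:support} is an instance of the pigeonhole argument of Eisenbrand and Shmonin~\cite{es}; see also~\cite{aliev}. An exponent that must grow exponentially with a width parameter was earlier found for graph coloring and clique-width~\cite{fomin}. The conflict gadgets in our reductions are weighted versions of the coloring gadget of~\cite{source}.

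In the algorithm for bounded width, we write the objective as a maximum of separable functions and arrive at a transportation problem. Barvinok et al.~\cite{barvinok} used this idea for the maximum traveling salesman problem under polyhedral norms. We combine it with mixed integer programs having few integer variables, as is done in computational social choice by Bredereck et al.~\cite{bredereck}.

\section{Preliminaries}

We follow the notation of~\cite{source} and write $[m]=\{1,\dots,m\}$. Let $G=(V,A)$ be a directed acyclic graph with $n$ vertices, called items. The set $\pred[v]$ consists of the items from which $v$ is reachable, and $\suc[v]$ of the items reachable from $v$; both contain $v$. For $X\subseteq V$ let $\suc[X]=\bigcup_{v\in X}\suc[v]$.

Let $K=[k]$ be the set of agents. An \emph{allocation} $\pi$ gives the agents pairwise disjoint sets $\pi(i)\subseteq V$. Agent $i$ has \emph{satisfaction} $|\suc[\pi(i)]|$ and \emph{dissatisfaction} $\delta_\pi(i)=n-|\suc[\pi(i)]|$. For $U\subseteq V$, let $\lambda_\pi(U)$ be the set of agents owning an item of $U$. We call $U$ \emph{rainbow} if $|\lambda_\pi(U)|=|U|$, that is, if all items of $U$ are allocated and have different owners.

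\medskip\noindent
\MINSUM\\
\textbf{Input:} A directed acyclic graph $G$, a set $K$ of agents, and an integer $d$.\\
\textbf{Question:} Does some allocation $\pi$ satisfy $\sum_{i\in K}\delta_\pi(i)\le d$?
\medskip

The problem clearly lies in \textsf{NP}. Our algorithms find an \emph{optimal} allocation, one of minimum total dissatisfaction or, equivalently, of maximum total satisfaction. For $k\ge n$ it is optimal to give all items to different agents~\cite{source}, so we assume $k<n$. Arithmetic on numbers of $O(\log n)$ bits takes unit time.

A \emph{chain} is a set of items that are pairwise comparable under reachability, and an \emph{antichain} is a set of pairwise incomparable items. The \emph{width} of $G$ is the maximum size of an antichain. It equals the minimum number of chains partitioning $V$~\cite{dilworth}, and such a partition can be found in polynomial time~\cite{fulkerson}.

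A \emph{tree decomposition} of $G$ assigns a \emph{bag} $B_x\subseteq V$ to each node $x$ of a tree. The ends of every arc must share a bag, and the bags containing any given vertex must form a nonempty subtree. The \emph{treewidth} of $G$ is the least $t$ for which there is a tree decomposition with bags of size at most $t+1$. The \emph{pathwidth} is defined in the same way, with the tree required to be a path.

The ETH implies that \textsc{3-Sat} with $N$ variables cannot be solved in time $2^{o(N)}$. It also implies that a clique of size $q$ in a graph with $\nu$ vertices cannot be detected in time $f(q)\,\nu^{o(q)}$ for any computable $f$~\cite{chen}. Moreover, \textsc{Clique} is \textsf{W}[1]-hard with respect to $q$; see~\cite{cygan}.

\section{General results for \MINSUM}

We first give two reformulations of the objective. The first one serves our hardness proofs and refines the counting bound behind good allocations in~\cite{source}. Define
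\[
\loss_\pi(v)=|\pred[v]|-|\lambda_\pi(\pred[v])|,\qquad \loss(\pi)=\sum_{v\in V}\loss_\pi(v).
\]

\begin{lemma}\label{lem:loss}
Every allocation $\pi$ satisfies
\[
\sum_{i\in K}\delta_\pi(i)=\sum_{v\in V}\bigl(k-|\pred[v]|\bigr)+\loss(\pi).
\]
Moreover, $\loss_\pi(v)\ge|U|-|\lambda_\pi(U)|\ge0$ for all $U\subseteq\pred[v]$.
\end{lemma}

\begin{proof}
Item $v$ counts toward the dissatisfaction of exactly $k-|\lambda_\pi(\pred[v])|$ agents, which gives the identity. Adding an item to $U$ increases $|\lambda_\pi(U)|$ by at most one, which gives the inequalities.
\end{proof}

The second reformulation replaces reachability by local conditions. A tuple $(D_i)_{i\in K}$ of subsets of $V$ is \emph{admissible} if no arc goes from any $D_i$ to $V\setminus D_i$, and every item is a source of the induced subgraph $G[D_i]$ for at most one $i$.

\begin{lemma}\label{lem:closed}
The maximum total satisfaction equals the maximum of $\sum_i|D_i|$ over all admissible tuples. Given a maximizing tuple, it is optimal to allocate the sources of $G[D_i]$ to agent $i$.
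\end{lemma}

\begin{proof}
Given $\pi$, let $D_i=\suc[\pi(i)]$. No arc leaves $D_i$ and every source of $G[D_i]$ lies in $\pi(i)$, so the tuple is admissible. Conversely, given an admissible tuple, let $\pi(i)$ be the set of sources of $G[D_i]$. These sets are disjoint. We have $D_i\subseteq\suc[\pi(i)]$ because $G$ is acyclic, and $\suc[\pi(i)]\subseteq D_i$ because no arc leaves $D_i$.
\end{proof}

Both of our algorithms use the following sparsity statement.

\begin{lemma}\label{lem:support}
Let $\mathcal F$ be a family of nonempty subsets of a set $\Omega$, each of size at most $c$, and let $z\colon\mathcal F\to\N$. Then there is $z'\colon\mathcal F\to\N$ with fewer than $4c|\Omega|$ nonzero values such that $\sum_{F\ni a}z'(F)=\sum_{F\ni a}z(F)$ for all $a\in\Omega$.
\end{lemma}

\begin{proof}
Among the functions with the required sums, choose $z'$ with smallest support. Suppose that the support contains $s=4c|\Omega|$ sets. For each of the $2^s$ subfamilies of these $s$ sets, record how many of its members contain each $a\in\Omega$. This is a vector in $\N^\Omega$ with sum at most $cs$. The number of such vectors is
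\[
\binom{cs+|\Omega|}{|\Omega|}\le\bigl(e(4c^2+1)\bigr)^{|\Omega|}<2^{4c|\Omega|}=2^s.
\]
Thus two different subfamilies have the same vector. Removing their common members leaves disjoint subfamilies $\mathcal F_1,\mathcal F_2$ with the same vector, and we may assume $\mathcal F_1\ne\emptyset$. Subtract $\min_{F\in\mathcal F_1}z'(F)$ from $z'$ on $\mathcal F_1$ and add the same amount on $\mathcal F_2$. The sums are preserved and the support shrinks, a contradiction.
\end{proof}

\section{A polynomial-time algorithm for bounded treewidth}

\subsection{The algorithm}

The idea is to build an admissible tuple along a tree decomposition. Since agents are interchangeable, it suffices to remember how many of them behave in each possible way on the current bag. Lemma~\ref{lem:support} allows us to merge two branches without increasing the order of the exponent.

\begin{theorem}\label{thm:tw}
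For any number $k$ of agents, \MINSUM{} can be solved in time $(2^tk)^{O(3^t)}n$ if the preference graph has treewidth $t\ge1$.
\end{theorem}

\begin{proof}
In time $2^{O(t^3)}n$ we compute a tree decomposition with bags of size at most $t+1$~\cite{bodlaender}. In time $t^{O(1)}n$ we make it \emph{nice}, with $O(tn)$ nodes~\cite[Chapter~7]{cygan}. This means that the tree is rooted, the root and the leaves have empty bags, and every non-leaf node $x$ is of one of the following kinds:
\begin{itemize}
\item it has one child $y$ and \emph{introduces a vertex} $v\notin B_y$, with $B_x=B_y\cup\{v\}$;
\item it has one child $y$ and \emph{introduces an arc} with both ends in $B_x=B_y$;
\item it has one child $y$ and \emph{forgets a vertex} $v\in B_y$, with $B_x=B_y\setminus\{v\}$;
\item it \emph{joins} two children $y,y'$, with $B_x=B_y=B_{y'}$.
\end{itemize}
Every arc is introduced exactly once. Let $V_x$ be the union of the bags in the subtree rooted at $x$, and let $A_x$ be the set of arcs introduced in this subtree.

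Consider a tuple $(D_i)_{i\in K}$ of subsets of $V_x$. A vertex $v\in D_i$ is \emph{exposed} for $i$ if there is no arc $(u,v)\in A_x$ with $u\in D_i$. The tuple is a \emph{partial solution} at $x$ if no arc of $A_x$ leaves any $D_i$ and every vertex of $V_x\setminus B_x$ is exposed for at most one agent. Its \emph{value} is $\sum_i|D_i\setminus B_x|$.

The \emph{type} of agent $i$ is the map $\sigma\colon B_x\to\{0,1,2\}$ with $\sigma(v)=0$ if $v\notin D_i$, with $\sigma(v)=1$ if $v$ is exposed for $i$, and with $\sigma(v)=2$ otherwise. A \emph{census} is a multiset of $k$ types. Let $T_x(C)$ be the maximum value of a partial solution at $x$ whose agents have census $C$, or $-\infty$ if there is none. The partial solutions at the root are the admissible tuples. By Lemma~\ref{lem:closed}, the single entry at the root is the maximum total satisfaction.

At a leaf there is one census, and its value is $0$. The other tables are computed from the leaves upward.

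\smallskip\noindent\emph{Introducing a vertex $v$.}
No arc of $A_x$ is incident with $v$. The partial solutions at $x$ therefore arise from those at $y$ by adding $v$ to any of the sets, and $v$ is exposed wherever it is added. Hence $T_x(C)=-\infty$ if some $\sigma\in C$ has $\sigma(v)=2$. Otherwise $T_x(C)=T_y(C')$, where $C'$ consists of the restrictions of the types in $C$ to $B_y$.

\smallskip\noindent\emph{Introducing an arc $(u,v)$.}
A partial solution at $y$ remains one at $x$ if and only if no agent has $\sigma(u)\ne0$ and $\sigma(v)=0$. We discard the censuses at $y$ that contain such a type. In every other census we set $\sigma(v)=2$ in all types with $\sigma(u)\ne0$. Values do not change, and for each resulting census we keep the largest value.

\smallskip\noindent\emph{Forgetting a vertex $v$.}
A partial solution at $y$ remains one at $x$ if and only if at most one agent has $\sigma(v)=1$. For every census at $y$ with this property, we increase its value by the number of agents with $\sigma(v)\ne0$ and restrict its types to $B_x$. Again we keep the largest value for each resulting census.

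\smallskip\noindent\emph{Joining $y$ and $y'$.}
Two types $\sigma,\sigma'$ are \emph{compatible} if they vanish on the same vertices. In this case $\sigma\vee\sigma'$ denotes their pointwise maximum. A \emph{coupling} is a multiset $\mu$ of $k$ ordered pairs $(\sigma,\sigma')$ of compatible types. It determines three censuses $\mu_1,\mu_2,\mu_3$, formed by the types $\sigma$, $\sigma'$ and $\sigma\vee\sigma'$, respectively. Put $\tau=3^{t+1}$.

\begin{claim}
$T_x(C)$ is the maximum of $T_y(\mu_1)+T_{y'}(\mu_2)$ over all couplings $\mu$ with $\mu_3=C$ that contain fewer than $36\tau$ different pairs.
\end{claim}

\begin{cproof}
We have $V_y\cap V_{y'}=B_x$, and $A_x$ is the disjoint union of $A_y$ and $A_{y'}$. In particular, no arc of $A_{y'}$ meets $V_y\setminus B_x$, and symmetrically. Thus a tuple is a partial solution at $x$ if and only if its restrictions to $V_y$ and $V_{y'}$ are partial solutions at $y$ and $y'$. Their values add up. The two types of an agent at $y$ and $y'$ are compatible. A bag vertex is exposed at $x$ exactly when it is exposed at both children, so the type at $x$ is $\sigma\vee\sigma'$. Every partial solution at $x$ thus yields a coupling.

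Conversely, take a coupling $\mu$ and partial solutions at $y$ and $y'$ with censuses $\mu_1$ and $\mu_2$. Number the pairs of $\mu$ from $1$ to $k$. Rename the agents in each of the two solutions so that the types of agent $i$ form the $i$-th pair. By compatibility the solutions now agree on $B_x$, and their union is a partial solution at $x$ with census $\mu_3$. This proves the formula with the maximum taken over all couplings with $\mu_3=C$.

Finally, let $\Sigma$ be the set of types. Represent a compatible pair by the subset $\{(\sigma,1),(\sigma',2),(\sigma\vee\sigma',3)\}$ of $\Omega=\Sigma\times[3]$. Lemma~\ref{lem:support}, with $c=3$ and $|\Omega|\le3\tau$, replaces any coupling by one with the same three censuses and fewer than $36\tau$ different pairs.
\end{cproof}

A table has at most $(k+1)^\tau$ entries. At a join node we enumerate at most $(\tau^2(k+1))^{36\tau}$ couplings, each given as a list of pairs with multiplicities. Every node is therefore processed in time $(2^tk)^{O(3^t)}$. This bound also absorbs the factor $2^{O(t^3)}$ needed for the decomposition. Tracing the maximizing choices back from the root gives a maximizing admissible tuple, and Lemma~\ref{lem:closed} turns it into an optimal allocation.
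\end{proof}

\subsection{A matching lower bound}

We now show that the three states per vertex are needed. The key gadget, called a relay, passes a partition of the agents into three classes through a single vertex. With $r$ relays side by side, we can keep track of $3^r$ numbers at pathwidth $r+O(1)$.

In both of our reductions, a \emph{register} is a directed path that is entered by no arc from outside. We identify it with its vertex set, and call its last vertex its \emph{end}.

\begin{theorem}\label{thm:twlower}
\MINSUM{} is \textsf{W}[1]-hard with respect to the pathwidth $t$ of the preference graph. Unless ETH fails, it cannot be solved in time $f(t)\,n^{o(3^t)}$ for any computable function $f$. Both statements hold even if all in-degrees are at most $2$.
\end{theorem}

\begin{proof}
\setcounter{claim}{0}
We reduce from \textsc{Clique}. Let $H$ be a graph on $[\nu]$ with at least one edge, and let $2\le q\le\nu$. Let $e_1,\dots,e_m$ be the ordered pairs of adjacent vertices of $H$. Put
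\[
r=\lceil\log_3(2q)\rceil,\qquad h=q(\nu+1),\qquad k=3h+2,
\]
and fix $2q$ different words $c_i^+,c_i^-\in\{0,1,2\}^r$, $i\in[q]$. To put two registers \emph{in conflict}, we add a new sink with an arc from the end of each of them. The graph $G$ consists of the following parts.

\smallskip\noindent\emph{Frame.}
Take two registers $Z_1,Z_2$ of size $1$, in conflict with each other. Whenever we declare a register \emph{ordinary}, we put it in conflict with both $Z_1$ and $Z_2$. Take ordinary registers $R$ of size $3h$ and $Q$ of size $2h$.

\smallskip\noindent\emph{Selectors.}
For every pair $p=(i,j)$ with $1\le i<j\le q$, take registers $S_{p,1},\dots,S_{p,m-1}$ of size $1$, each in conflict with $R$. Set $S_{p,0}=Z_1$ and $S_{p,m}=Z_2$.

\smallskip\noindent\emph{Tests.}
For every such $p=(i,j)$ and every $a\in[m]$, with $e_a=(x,y)$, we define four \emph{tests}. Each test has a word and a demand, and these are
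\[
(c_i^+,x),\qquad(c_i^-,\nu+1-x),\qquad(c_j^+,y),\qquad(c_j^-,\nu+1-y).
\]
The \emph{guards} of these four tests are $S_{p,a-1}$ and $S_{p,a}$. Number all tests $1,\dots,L$ in lexicographic order of $(p,a)$. Let $c_s$ be the word and $d_s\in[\nu]$ the demand of test $s$.

For every test $s$, take an ordinary register $Y_s$ of size $d_s$, in conflict with $Q$. For every $b\in[r]$, take three ordinary registers $X^0_{s,b},X^1_{s,b},X^2_{s,b}$ of size $h$, pairwise in conflict.

\smallskip\noindent\emph{Links.}
For every test $s$ and every $b\in[r]$, form a sequence of registers
\[
U_0=Y_s,\ W_1,\ U_1,\ W_2,\ \dots,\ W_{d_s},\ U_{d_s},
\]
all new except for $U_0$, with consecutive members in conflict. Each $U_l$ is ordinary and has size $d_s$. Each $W_l$ has size $3h-d_s$ and is in conflict with both guards of $s$. The last register $U_{d_s}$ is in conflict with the two registers $X^\gamma_{s,b}$ for which $\gamma\ne c_s(b)$.

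\smallskip\noindent\emph{Relays.}
For $s<L$ and $b\in[r]$, add a vertex $v_{s,b}$ with arcs from the ends of $X^0_{s,b}$ and $X^1_{s+1,b}$. Add a sink $g_{s,b}$ with arcs from $v_{s,b}$ and from the end of $X^2_{s,b}$. Add a sink $g'_{s,b}$ with arcs from $v_{s,b}$ and from the end of $X^2_{s+1,b}$.

\smallskip
The graph $G$ is acyclic, has in-degrees at most $2$, and is built in time polynomial in $\nu$. Any two registers in conflict have total size at most $3h+1=k-1$. We set the threshold to $\sum_v(k-|\pred[v]|)$. By Lemma~\ref{lem:loss}, an allocation meets it if and only if all sets $\pred[v]$ are rainbow.

\begin{claim}
If some allocation makes all sets $\pred[v]$ rainbow, then $H$ has a clique of size $q$.
\end{claim}

\begin{cproof}
Write $\lambda=\lambda_\pi$. Every register is rainbow, and registers in conflict have disjoint sets of owners. Call the owners of $Z_1$ and $Z_2$ \emph{special}, and let $N$ be the set of the other $3h$ agents. All owners of ordinary registers lie in $N$. In particular $\lambda(R)=N$, so every guard has a special owner. The set $M=N\setminus\lambda(Q)$ has size $h$ and contains every $\lambda(Y_s)$.

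For all $s$ and $b$, the three sets $\lambda(X^\gamma_{s,b})$ partition $N$. Let $s<L$. Since $\pred[g_{s,b}]$ is rainbow, the sets $\lambda(X^0_{s,b})$, $\lambda(X^1_{s+1,b})$, $\lambda(X^2_{s,b})$ also partition $N$. Hence $\lambda(X^1_{s+1,b})=\lambda(X^1_{s,b})$. Since $\pred[g'_{s,b}]$ is rainbow, the sets $\lambda(X^0_{s,b})$, $\lambda(X^1_{s+1,b})$, $\lambda(X^2_{s+1,b})$ partition $N$ as well. Hence $\lambda(X^0_{s+1,b})=\lambda(X^0_{s,b})$. It follows that $N_b^\gamma=\lambda(X^\gamma_{s,b})$ does not depend on $s$.

Give each agent of $N$ the word whose $b$-th letter is the $\gamma$ for which the agent lies in $N_b^\gamma$. Let $\kappa(c)$ be the number of agents of $M$ with word $c$.

Call a test \emph{active} if its two guards have different owners. In a link of an active test $s$, the register $W_l$ has no special owner. Comparing sizes gives $\lambda(U_{l-1})=N\setminus\lambda(W_l)=\lambda(U_l)$. Thus $\lambda(Y_s)=\lambda(U_{d_s})\subseteq N_b^{c_s(b)}$. As this holds for every $b$, we obtain
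\begin{equation}\label{eq:active}
\kappa(c_s)\ge d_s\qquad\text{for every active test }s.
\end{equation}

For every pair $p$, the owners of $S_{p,0}$ and $S_{p,m}$ differ. So there is an index $a(p)$ for which the four tests of $(p,a(p))$ are active. Each $i\in[q]$ occurs in some pair, and~\eqref{eq:active} gives $\kappa(c_i^+)+\kappa(c_i^-)\ge\nu+1$. These $q$ sums total at most $|M|=q(\nu+1)$, so each of them equals $\nu+1$. Consequently~\eqref{eq:active} holds with equality for the four tests of each $(p,a(p))$. This means that $e_{a(p)}=(\kappa(c_i^+),\kappa(c_j^+))$ for every $p=(i,j)$. The vertices $\kappa(c_1^+),\dots,\kappa(c_q^+)$ are therefore pairwise adjacent.
\end{cproof}

\begin{claim}
If $H$ has a clique $\{x_1,\dots,x_q\}$, then some allocation makes all sets $\pred[v]$ rainbow.
\end{claim}

\begin{cproof}
For each register we specify a set of owners of the right size, and give them one item each. Choose two agents $\alpha_1,\alpha_2$ for $Z_1,Z_2$, and let $N$ be the set of the others. Choose $M\subseteq N$ of size $h$. Give $R$ to $N$ and $Q$ to $N\setminus M$.

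Label the agents of $M$ with words so that, for every $i$, exactly $x_i$ of them get $c_i^+$ and $\nu+1-x_i$ get $c_i^-$. For each $b$, the $b$-th letters split $M$ into three classes of size at most $h$. Extend these classes to a partition $N_b^0,N_b^1,N_b^2$ of $N$ into sets of size $h$. Give $X^\gamma_{s,b}$ to $N_b^\gamma$ for all $s$. Give every $v_{s,b}$ to $\alpha_1$, and every $g_{s,b}$ and $g'_{s,b}$ to $\alpha_2$. The predecessor sets of all relay vertices are then rainbow.

For $p=(i,j)$, let $e_a=(x_i,x_j)$. Give $S_{p,0},\dots,S_{p,a-1}$ to $\alpha_1$ and $S_{p,a},\dots,S_{p,m}$ to $\alpha_2$. Now consider a test $s$.

If its guards have different owners, then exactly $d_s$ agents of $M$ have the word $c_s$. Give $Y_s$ and all registers $U_l$ in the links of $s$ to these agents. Give all $W_l$ in these links to the remaining agents of $N$.

Otherwise, let $\alpha$ be the one of $\alpha_1,\alpha_2$ that owns neither guard. Give $Y_s$ to any set $I_0\subseteq M$ of size $d_s$. For each $b$, choose subsets $I_1,\dots,I_{d_s}$ of $N$ of size $d_s$ such that $|I_{l-1}\cup I_l|\le d_s+1$ for all $l$ and $I_{d_s}\subseteq N_b^{c_s(b)}$. This is possible by exchanging at most one agent in each step. Give $U_l$ to $I_l$. The set $(N\cup\{\alpha\})\setminus(I_{l-1}\cup I_l)$ has at least $3h-d_s$ members, and we take the owners of $W_l$ from it.

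All registers in conflict now have disjoint sets of owners. The sink of a conflict has at most $k-1$ proper predecessors, so it can be given to an agent owning none of them.
\end{cproof}

\begin{claim}
The pathwidth of $G$ is at most $r+17$.
\end{claim}

\begin{cproof}
First represent each register by its end, and replace the sink of each conflict by an edge between the two ends. For each triple $(s,b,l)$ with $s\in[L]$, $b\in[r]$ and $l\in[d_s]$, in lexicographic order, form a bag containing those of the following that exist:
\begin{itemize}
\item $Z_1,Z_2,R,Q$, the two guards of $s$, and $Y_s$;
\item $X^0_{s,b},X^1_{s,b},X^2_{s,b}$, and $U_{l-1},W_l,U_l$ from the link of $(s,b)$;
\item $g_{s,b}$ and $g'_{s-1,b}$;
\item $v_{s,b'}$ for all $b'\le b$, and $v_{s-1,b'}$ for all $b'\ge b$.
\end{itemize}
Every edge lies in a bag, and every vertex occurs in consecutive bags. In particular, $v_{s,b}$ occurs from the bags of $(s,b)$ to those of $(s+1,b)$, and a selector $S_{p,a}$ with $0<a<m$ guards eight consecutive tests. Each bag has at most $7+6+2+(r+1)=r+16$ vertices.

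To restore the sink of a conflict, duplicate one of these bags containing both ends and add the sink to the copy. To restore a register, insert a run of copies of one of these bags containing its end, and add the successive pairs of adjacent vertices of the register to the copies. All bags now have size at most $r+18$.
\end{cproof}

The three claims give a parameterized reduction, which proves \textsf{W}[1]-hardness. We have $n=\nu^{O(1)}$ and $3^{r+17}\le2\cdot3^{18}q$. An algorithm with running time $f(t)\,n^{o(3^t)}$ would thus solve \textsc{Clique} in time $f'(q)\,\nu^{o(q)}$ for a computable $f'$, contradicting ETH.
\end{proof}

\section{Preference graphs of bounded width}

\subsection{A fixed-parameter algorithm}

Within a chain, an agent's satisfaction is determined by just one of its items. Once we decide which chains are served by the same item, only a matching problem remains. To make these decisions we use Lenstra's theorem in its mixed form~\cite[Section~5]{lenstra}; see also~\cite{bredereck}. It states that a bounded mixed integer linear program with $p$ integer variables and encoding length $L$ can be solved in time $2^{p^{O(1)}}L^{O(1)}$.

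\begin{theorem}\label{thm:width}
For any number $k$ of agents, \MINSUM{} can be solved in time $2^{2^{O(w)}}n^{O(1)}$ if the preference graph has width $w$.
\end{theorem}

\begin{proof}
\setcounter{claim}{0}
Compute a partition of $V$ into chains $C_1,\dots,C_w$. For fixed $j$, the sets $\suc[v]\cap C_j$ are final segments of $C_j$, so they are nested. Every nonempty $X\subseteq V$ therefore satisfies
\begin{equation}\label{eq:max}
|\suc[X]|=\sum_{j=1}^w\max_{v\in X}|\suc[v]\cap C_j|.
\end{equation}
Let $\Omega$ be the set of nonempty subsets of $[w]$, and let $\mathcal P$ be the set of partitions of $[w]$, viewed as subsets of $\Omega$. For $v\in V$ and $B\in\Omega$, put $\omega(v,B)=\sum_{j\in B}|\suc[v]\cap C_j|$. Consider the following program, with real variables $y_{v,B}\ge0$ and integer variables $z_P\ge0$:
\begin{align*}
\text{maximize}\quad&\sum_{v\in V}\sum_{B\in\Omega}\omega(v,B)\,y_{v,B}\\
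\text{subject to}\quad&\sum_{B\in\Omega}y_{v,B}\le1&&(v\in V),\\
&\sum_{v\in V}y_{v,B}\le\sum_{P\ni B}z_P&&(B\in\Omega),\\
&\sum_{P\in\mathcal P}z_P=k.
\end{align*}

\begin{claim}
For every allocation there is a feasible solution whose value is the total satisfaction.
\end{claim}

\begin{cproof}
For an agent $i$ with $\pi(i)\ne\emptyset$, choose for each $j$ an item attaining the maximum in~\eqref{eq:max} for $X=\pi(i)$. Grouping the indices $j$ by the chosen item gives a partition $P_i$ of $[w]$. Set $y_{v,B}=1$ if $B\in P_i$ and $v$ is the item chosen for $B$. For an agent without items, let $P_i$ be arbitrary. Set all other $y$-variables to zero, and let $z_P$ be the number of agents with $P_i=P$. The solution is feasible because the bundles are disjoint, and it has the required value by~\eqref{eq:max}.
\end{cproof}

\begin{claim}
From the vector $z$ of a feasible solution one can compute, in time $2^{O(w)}n^{O(1)}$, an allocation whose total satisfaction is at least the value of that solution.
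\end{claim}

\begin{cproof}
Give every agent $i$ a partition $P_i$ so that each $P$ is used $z_P$ times. With $z$ fixed, the program is a transportation problem with integer capacities, so we can compute an optimal $y$ that is integral. Every item then has $y_{v,B}=1$ for at most one $B$. For each $B$, there are at most as many such items as agents with $B\in P_i$. Give these items to different agents of that kind. The items received by agent $i$ correspond to different blocks of $P_i$, and these blocks are disjoint. Hence its satisfaction is at least the sum of the corresponding values $\omega(v,B)$.
\end{cproof}

It remains to solve the program. Apply Lemma~\ref{lem:support} to the vector $z$ of an optimal solution, with $\mathcal F=\mathcal P$ and $c=w$. All sums $\sum_{P\ni B}z_P$ are preserved. So is $\sum_Pz_P$, because every partition has exactly one block containing $1$. Thus some optimal solution has fewer than $p=4w2^w$ nonzero integer variables.

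Since $|\mathcal P|\le w^w$, there are at most $(w^w+1)^p=2^{2^{O(w)}}$ nonempty sets of at most $p$ partitions. For each of them, set all other $z_P$ to zero and apply Lenstra's theorem. Each call takes time $2^{2^{O(w)}}n^{O(1)}$. By the two claims, the best solution found yields an optimal allocation.
\end{proof}

\subsection{A matching lower bound}

\begin{theorem}\label{thm:widthlower}
\MINSUM{} is \textsf{NP}-complete on preference graphs of width $O(\log n)$. Unless ETH fails, it cannot be solved in time $2^{2^{o(w)}}n^{O(1)}$, where $w$ is the width.
\end{theorem}

\begin{proof}
\setcounter{claim}{0}
We reduce from the \textsf{NP}-complete problem \textsc{3-Dimensional Matching}~\cite{gj}. Given $m$ triples in $\{0,\dots,\nu-1\}^3$, it asks for $\nu$ of them that contain every value exactly once in each coordinate. We may assume that $m>\nu\ge2$ and that every value occurs in each coordinate.

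We first restate the question in terms of binary words of length $r=3\lceil\log_2\nu\rceil+1$. A word consists of three \emph{fields}, each holding a number in binary, followed by a \emph{flag} bit. A \emph{pattern} is an element of $\{0,1,*\}^r$. A word \emph{fits} a pattern if they agree in all positions where the pattern is not $*$. Define four lists of $m$ patterns each:
\begin{itemize}
\item List $0$ has one pattern for every triple, with the triple in the fields and $*$ as the flag.
\item List $a\in\{1,2,3\}$ has one pattern for every value $u$, with $u$ in field $a$ and flag $1$. It has $m-\nu$ further patterns with flag $0$. All other positions are $*$.
\end{itemize}
A \emph{fitting family} is a family of $m$ words that, for each of the four lists, can be matched bijectively to the patterns of the list so that every word fits its pattern. By list $0$, the words of such a family encode the $m$ triples. By the other lists, the words with flag $1$ form a three-dimensional matching. Conversely, flagging the triples of a matching gives a fitting family.

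For $b<r$ and $\beta\in\{0,1\}$, let $m_{b,\beta}$ be the number of patterns of list $0$ with $\beta$ in position $b$. Let $m_{r,1}=\nu$ and $m_{r,0}=m-\nu$. These numbers are positive by our assumptions, and $m_{b,0}+m_{b,1}=m$. In any fitting family, exactly $m_{b,\beta}$ words have $\beta$ in position $b$.

Put $\Lambda=4rm^2+1$ and $k=3\Lambda+m$. The graph $G$ has the following parts.

\smallskip\noindent\emph{Registers.}
Take $F_1,F_2,F_3$ of size $\Lambda$, take $J_0,\dots,J_3$ of size $m$, and take $E_{b,\beta}$ of size $m_{b,\beta}$ for all $b\in[r]$ and $\beta\in\{0,1\}$. Let $x_{a,j}$ be the $j$-th vertex of $J_a$.

\smallskip\noindent\emph{Barriers.}
A \emph{barrier} between two registers is a new directed path on $\Lambda$ vertices whose first vertex has an arc from the end of each of them. Add a barrier between every two registers of which at least one is among $F_1,F_2,F_3$. Also add one between $E_{b,0}$ and $E_{b,1}$ for every $b$.

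\smallskip\noindent\emph{Meters.}
For every $a\in\{0,1,2,3\}$, $b\in[r]$ and $\beta\in\{0,1\}$, add a new directed path $o_1,\dots,o_{2m}$, called the \emph{meter} $(a,b,\beta)$. Add an arc from the end of $E_{b,\beta}$ to $o_1$. Let $\varepsilon(a,j,b,\beta)$ be $1$ if the $j$-th pattern of list $a$ has the letter $1-\beta$ in position $b$, and $0$ otherwise. For each $j\in[m]$, add an arc from $x_{a,j}$ to $o_{2j-\varepsilon(a,j,b,\beta)}$. Later vertices of $J_a$ enter the meter after $o_{2j}$. Hence the number of vertices of this meter dominated by $x_{a,j}$ is exactly
\begin{equation}\label{eq:meter}
2m-2j+1+\varepsilon(a,j,b,\beta).
\end{equation}

The vertices of $G$ are covered by $2r+7$ registers, $7r+15$ barriers and $8r$ meters. Its width is thus at most $17r+22=O(\log\nu)$, and its size is polynomial in $m$ and at least $\nu$. Using Lemma~\ref{lem:loss}, we choose the threshold so that an allocation meets it if and only if $\loss(\pi)\le4rm^2$.

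\begin{claim}
If $\loss(\pi)\le4rm^2$ for some allocation $\pi$, then there is a fitting family.
\end{claim}

\begin{cproof}
The union of two registers with a barrier between them is rainbow. Otherwise each of the $\Lambda$ vertices of the barrier would have positive loss, by Lemma~\ref{lem:loss}. So $F_1,F_2,F_3$ occupy $3\Lambda$ agents, and all other registers belong to the remaining $m$ agents. Each of these $m$ agents owns exactly one item of every $J_a$ and exactly one item of every $E_{b,0}\cup E_{b,1}$. Give it the word that has $\beta$ in position $b$ if it owns an item of $E_{b,\beta}$.

Let $o$ be a vertex of the meter $(a,b,\beta)$. Apply Lemma~\ref{lem:loss} to $U=E_{b,\beta}\cup(J_a\cap\pred[o])$. It shows that $\loss_\pi(o)$ is at least the number of items of $J_a\cap\pred[o]$ whose owner has $\beta$ in position $b$. Let $\beta(a,j,b)$ be the $b$-th letter in the word of the owner of $x_{a,j}$. Summing over all meter vertices and using~\eqref{eq:meter}, we get
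\begin{equation}\label{eq:total}
\loss(\pi)\ \ge\ \sum_{a,b,j}\bigl(2m-2j+1+\varepsilon(a,j,b,\beta(a,j,b))\bigr)
\ =\ 4rm^2+\sum_{a,b,j}\varepsilon(a,j,b,\beta(a,j,b)).
\end{equation}
The last sum must vanish. So for all $a$ and $j$, the word of the owner of $x_{a,j}$ fits the $j$-th pattern of list $a$.
\end{cproof}

\begin{claim}
If there is a fitting family, then $\loss(\pi)=4rm^2$ for some allocation $\pi$.
\end{claim}

\begin{cproof}
Split the agents into three groups of size $\Lambda$ and one agent for each word of the family. Give the items of $F_i$ to different agents of the $i$-th group. Give the items of $E_{b,\beta}$ to the agents whose word has $\beta$ in position $b$, one each. Give $x_{a,j}$ to the agent whose word is matched to the $j$-th pattern of list $a$.

Every barrier and every meter has at most $\Lambda$ vertices, and it is unreachable from at least one $F_i$. Give its vertices to different agents of that $i$-th group. Then all vertices of registers and barriers have loss zero. On the meters, the lower bound used in the previous claim is attained. Thus~\eqref{eq:total} holds with equality, and its last sum is zero.
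\end{cproof}

This proves \textsf{NP}-completeness. Compose our reduction with a polynomial-time reduction from \textsc{3-Sat} to \textsc{3-Dimensional Matching}. A formula with $N$ variables has $O(N^3)$ different clauses, so it becomes an instance with $n=N^{O(1)}$ and $w=O(\log N)$. An algorithm with running time $2^{2^{o(w)}}n^{O(1)}$ would decide the formula in time $2^{N^{o(1)}}$, contradicting ETH.
\end{proof}

\section{Conclusions}

For an arbitrary number of agents, total dissatisfaction can be minimized in polynomial time on every class of preference graphs of bounded treewidth and on every class of bounded width. This answers the two questions raised in~\cite{source}. The two parameters nevertheless differ: the problem is fixed-parameter tractable with respect to the width, but \textsf{W}[1]-hard with respect to the treewidth. Under ETH, the best exponent of $n$ for treewidth $t$ has order $3^t$, and the best dependence on the width $w$ is $2^{2^{\Theta(w)}}$.

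We have not tried to optimize constants, and the algorithm of Theorem~\ref{thm:tw} has a large exponent even for small $t$. It would be interesting to know whether all preference graphs of treewidth two can be handled in nearly linear time. Both algorithms also rely on the objective being a sum over the agents, so they do not apply directly to the min-max objective of~\cite{minmax}.

\begin{thebibliography}{99}

\bibitem{aliev} I.~Aliev, J.~A. De~Loera, F.~Eisenbrand, T.~Oertel, and R.~Weismantel. The support of integer optimal solutions. \emph{SIAM J. Optim.} 28, 2018.

\bibitem{barvinok} A.~Barvinok, S.~P. Fekete, D.~S. Johnson, A.~Tamir, G.~J. Woeginger, and R.~Woodroofe. The geometric maximum traveling salesman problem. \emph{J. ACM} 50, 2003.

\bibitem{bodlaender} H.~L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. \emph{SIAM J. Comput.} 25:1305--1317, 1996.

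\bibitem{bredereck} R.~Bredereck, P.~Faliszewski, R.~Niedermeier, P.~Skowron, and N.~Talmon. Mixed integer programming with convex/concave constraints: Fixed-parameter tractability and applications to multicovering and voting. \emph{Theoret. Comput. Sci.} 814, 2020.

\bibitem{chen} J.~Chen, X.~Huang, I.~A. Kanj, and G.~Xia. Strong computational lower bounds via parameterized complexity. \emph{J. Comput. System Sci.} 72, 2006.

\bibitem{source} N.~Chiarelli, C.~Dallard, A.~Darmann, S.~Lendl, M.~Milani\v{c}, P.~Mur\v{s}i\v{c}, and U.~Pferschy. Allocation of indivisible items with a common preference graph: Minimizing total dissatisfaction. arXiv:2402.00921, 2024.

\bibitem{minmax} N.~Chiarelli, C.~Dallard, A.~Darmann, S.~Lendl, M.~Milani\v{c}, P.~Mur\v{s}i\v{c}, and U.~Pferschy. Minimizing maximum dissatisfaction in the allocation of indivisible items under a common preference graph. arXiv:2312.01804, 2023.

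\bibitem{general} N.~Chiarelli, C.~Dallard, A.~Darmann, S.~Lendl, M.~Milani\v{c}, P.~Mur\v{s}i\v{c}, U.~Pferschy, and N.~Piva\v{c}. Allocation of indivisible items with individual preference graphs. \emph{Discrete Appl. Math.} 334, 2023. arXiv:2202.04465.

\bibitem{cygan} M.~Cygan, F.~V. Fomin, \L.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{dilworth} R.~P. Dilworth. A decomposition theorem for partially ordered sets. \emph{Ann. of Math.} 51, 1950.

\bibitem{es} F.~Eisenbrand and G.~Shmonin. Carath\'eodory bounds for integer cones. \emph{Oper. Res. Lett.} 34, 2006.

\bibitem{fomin} F.~V. Fomin, P.~A. Golovach, D.~Lokshtanov, S.~Saurabh, and M.~Zehavi. Clique-width III: Hamiltonian cycle and the odd case of graph coloring. \emph{ACM Trans. Algorithms} 15, 2019.

\bibitem{fulkerson} D.~R. Fulkerson. Note on Dilworth's decomposition theorem for partially ordered sets. \emph{Proc. Amer. Math. Soc.} 7, 1956.

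\bibitem{gj} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{ito} T.~Ito, T.~Nishizeki, and X.~Zhou. Algorithms for multicolorings of partial $k$-trees. \emph{IEICE Trans. Inf. Syst.} E86-D(2):191--200, 2003.

\bibitem{lenstra} H.~W. Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Math. Oper. Res.} 8(4):538--548, 1983.

\end{thebibliography}
\end{document}
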